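# Bounding Boxes with Any Order of Convergence for the Isolated Real Solutions of Polynomial and Analytic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sherbrooke and Patrikalakis showed that linear programming on Bernstein coefficients shrinks a box quadratically around a root of a polynomial system, provided the Jacobian is nonsingular. We give a new linear programming step that needs no hypothesis on the Jacobian. It applies to any number of real analytic equations for which Taylor polynomials with remainder bounds are available, and to every isolated real root in the interior of the domain. The root may be singular, and may even lie on a curve or surface of complex solutions. For each integer $p\ge2$, the step replaces every sufficiently small box of width $\varepsilon$ containing the root by one of width $\varepsilon^p$. The number and size of the linear programs required depend only on $p$, the dimension, and an integer attached to the root. A boundary check, made once before the iteration starts, certifies that no real root is lost. If the real roots are finite in number and interior, a solver with no prior information about them encloses them all to tolerance $\mathrm{tol}$ in $\mathcal O(\log\log(1/\mathrm{tol}))$ exact arithmetic operations and Taylor evaluations, with a constant depending on the system and on $p$.

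**Keywords:** subdivision, Bernstein basis, linear programming, singular roots, tangential intersections, order of convergence.

## 1 Introduction

Many computations in geometric modeling require all real solutions of a nonlinear system within a box. Subdivision solvers suit this task because they return enclosures, and every region they discard has been proved free of roots. Their speed depends on how quickly the enclosures shrink. The main theorem of Sherbrooke and Patrikalakis [22, Theorem 6.6] states that their linear programming (LP) step reduces the width from $\varepsilon$ to $\mathcal O(\varepsilon^2)$ near a root with nonsingular Jacobian.

Tangencies violate this hypothesis, and they do so in two ways. Two plane curves that touch give a multiple root, which is still isolated among the complex solutions. Two surfaces that touch at a single point give a real root through which a whole curve of complex solutions passes. In the second case the root has no finite multiplicity, and methods that count complex zeros do not apply.

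In this paper we obtain any prescribed order of convergence at every isolated real root interior to the domain, for polynomial and for analytic equations. Each step still consists of a bounded number of linear programs of bounded size. Isolation cannot be dropped, since boxes that retain all nearby roots cannot otherwise shrink to a point. The method tilts the sum of squares of the equations by a small linear function, and bounds one coordinate of the critical points of the tilted function.

Section 2 reviews earlier work. Sections 3 and 4 fix the notation and the problem. Section 5 shows how to locate one coordinate of the zeros of a system by linear programming. Section 6 presents the algorithm and proves the two main results: the local convergence theorem (Theorem 6.8) and the bound on the total work (Theorem 6.9). Examples follow in section 7, and section 8 discusses limitations. Appendix A bounds the size of the linear programs in terms of the degree when the equations are polynomial.

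## 2 Literature Review

Three classes of methods bear on our problem.

The first consists of *subdivision and reduction techniques*. Mourrain and Pavone [16] obtain quadratic convergence at simple roots by preconditioning the projected-polyhedron method of [22]. Parkinson et al. [17] prove the same order for a Chebyshev solver that accepts analytic functions, and point out that the guarantee fails at multiple roots. Jüttler and Moore [9] give a superquadratic clipping step for simple roots of bivariate systems. In one variable, quadratic clipping [1] has order $3/2$ at double roots, and cubic clipping [14] has orders $2$ and $4/3$ at double and triple roots. In principle any order could be reached by bounding a small sublevel set of a Taylor polynomial of high degree. Each such step, however, is a nonlinear problem of the original kind.

The second class consists of *local techniques for singular roots*. Deflation [13] [4] restores the quadratic convergence of Newton's method at isolated complex roots. Isosingular deflation [7] extends this to certain points on positive-dimensional solution sets. These iterations approximate a point, but do not by themselves exclude other real roots near it. Regions certified to contain a whole cluster are constructed by Giusti, Lecerf, Salvy and Yakoubsohn [3] in corank one, with quadratic convergence, and by Burr, Lee and Leykin [2] for further singularities. Both require the complex zeros to be isolated.

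The third class consists of *real algebraic techniques*. These include critical point methods [20], semidefinite relaxations [12], and Renegar's algorithm [19]. They handle isolated real roots on complex components, but they work globally and need polynomial input. For such input, an operation count of order $\log\log(1/\mathrm{tol})$ is already known [19]. This dependence on the tolerance is optimal in the worst case, even in one variable [18].

To our knowledge, no earlier reduction step of bounded arithmetic cost has been shown to give superlinear enclosures at every isolated real root. We also know of no earlier $\mathcal O(\log\log(1/\mathrm{tol}))$ operation bound for enclosing all real roots of an analytic system under our hypotheses.

Several of our ingredients are borrowed. Multiplying constraints by polynomials before linearizing is the idea of Sherali and Tuncbilek [21]. The mean of a cluster is a classical estimate of a multiple root. Perturbing a singular problem and studying critical points is standard in real algebraic geometry [20]. Gwoździewicz [6] used polar curves to study the growth of an analytic function at an isolated zero, and Lemma 6.7 follows that approach. The geometric fact behind Lemma 6.5 is closely related to Thom's $a_f$ condition in singularity theory; we prove the form we need.

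## 3 Notation

Boldface letters denote points of $\mathbf R^n$. We write $|\mathbf x|=\max_j|x_j|$, $\partial_j=\partial/\partial x_j$, and $\mathbf e_j$ for the $j$th unit vector. Degree means total degree unless stated otherwise.

**Definition 3.1** *The* width $w(B)$ *of a box $B$ is the length of its longest side. If $B$ has center $\mathbf z$ and width $\varepsilon>0$, its* working cube *is*
$$Q(B)=\{\mathbf x:|\mathbf x-\mathbf z|\le\varepsilon\}.$$

Every point of $B$ is at distance at least $\varepsilon/2$ from the boundary $\partial Q(B)$.

**Definition 3.2** *Let $Y=[-1,1]^n$ and fix an integer $D$. If $P$ has degree at most $D$ in each variable, $\|P\|$ is the largest absolute value of its coefficients in the Bernstein basis of degree $(D,\dots,D)$ over $Y$.*

The convex hull property and the equivalence of norms in finite dimension give a constant $\kappa=\kappa(n,D)\ge1$ such that
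$$\max_Y|P|\le\|P\|\le\kappa\max_Y|P|. \tag{1}$$

**Definition 3.3** *For a real or complex polynomial $q(y)=\sum a_iy^i$ in one variable, $|q|_1=\sum|a_i|$.*

## 4 Formulation

Let $f_1,\dots,f_s$ be real analytic on a neighborhood of $S=[0,1]^n$. No relation between $s$ and $n$ is assumed. A *root* is a point of $S$ at which all the $f_k$ vanish, or equivalently a zero in $S$ of
$$F=f_1^2+\dots+f_s^2 .$$
A root is *isolated* if some neighborhood of it in $\mathbf R^n$ contains no other root.

We assume throughout that the functions can be accessed as follows. For each $N\ge0$ there is a constant $C_N$ and a procedure which, given a cube $X\subset S$ and $g\in\{F,\partial_1F,\dots,\partial_nF\}$, returns a polynomial $\tilde g$ of degree at most $N$ and a number $E$ with
$$\max_X|g-\tilde g|\le E\le C_N\,w(X)^{N+1}. \tag{2}$$
We call this a *Taylor evaluation*. The algorithm does not need to know $C_N$.

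For polynomial input, take $\tilde g$ to be the Taylor polynomial at the center of $X$, and $E$ to be the largest absolute Bernstein coefficient of $g-\tilde g$ over $X$. This costs a bounded number of arithmetic operations. For expressions in elementary functions, Taylor model arithmetic [15] supplies (2).

Taking $g=F$ and $N=0$, we set $\mathrm{Lower}(X)=\tilde g-E$. Then
$$\min_XF-2C_0\,w(X)\le \mathrm{Lower}(X)\le\min_XF. \tag{3}$$

Given $\mathrm{tol}>0$, we seek cubes of width at most $\mathrm{tol}$ that cover all roots. Cost is measured in Taylor evaluations and exact arithmetic operations, including comparisons.

## 5 Locating One Coordinate by Linear Programming

### 5.1 Motivation for the Algorithm

Suppose that $(y_j-c)^{2\ell}$ is close to a combination of some functions $g_i$ with polynomial multipliers. Then the $j$th coordinate of every common zero of the $g_i$ is close to $c$. For a given $c$, the best multipliers are found by a linear program. The difficulty is that $c$ is unknown and enters nonlinearly. We will show that $\ell$ further linear programs produce a list of candidates, one of which succeeds.

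### 5.2 Generating the Interval

Fix integers $N\ge\ell\ge1$ and a coordinate $j$. For $0\le k\le\ell$ put
$$N_k=N+(\ell-k)\ell,\qquad \Lambda_k=2^\ell\,\ell!/k!,$$
and take $D=N+N_0=2N+\ell^2$ in Definition 3.2.

Let $g_1,\dots,g_n$ be real functions on $Y$. Suppose we know polynomials $\tilde g_i$ of degree at most $N$ and a number $E$ with $|g_i-\tilde g_i|\le E$ on $Y$.

**Definition 5.1** *Let $q$ be a real polynomial in one variable of degree at most $2\ell$, and let $0\le K\le N_0$. The* residual *of $q$ is*
$$\rho_K(q)=\min_{\deg h_i\le K}\Big\{\Big\|q(y_j)-\sum_{i=1}^n h_i\tilde g_i\Big\|+E\sum_{i=1}^n\|h_i\|\Big\}, \tag{4}$$
*where the $h_i$ are real polynomials in $\mathbf y$.*

Each norm in (4) is a maximum of absolute values of affine functions of the unknown coefficients. Hence (4) is a linear program. It is feasible and bounded below, so the minimum is attained. It remains a linear program if $q$ also varies over the monic polynomials of degree $k$ with $|q|_1\le\Lambda_k$.

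**Lemma 5.2**

1. *If $\mathbf y\in Y$ is a common zero of the $g_i$, then $|q(y_j)|\le\rho_K(q)$.*
2. *The residual is subadditive in $q$ and nonincreasing in $K$, and $\rho_K(q)\le\kappa|q|_1$.*
3. *If $\varphi$ is a real polynomial in one variable, $\deg(\varphi q)\le2\ell$ and $K+\deg\varphi\le K'\le N_0$, then $\rho_{K'}(\varphi q)\le\kappa|\varphi|_1\rho_K(q)$.*

**Proof:** At a common zero we have $|\tilde g_i|\le E$, so part 1 follows from (1). For part 2, add multipliers, enlarge the feasible set, and take all $h_i=0$, respectively. For part 3, replace optimal multipliers $h_i$ for $q$ by $\varphi(y_j)h_i$. Each polynomial inside a norm in (4) is then multiplied by $\varphi(y_j)$ and still has degree at most $D$. By (1), its norm grows by a factor of at most $\kappa|\varphi|_1$. □

### 5.3 The Locate Algorithm

The routine receives the $\tilde g_i$, the bound $E$, the coordinate $j$ and a radius $\delta>0$.

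**Locate** $(g,j,\delta)$

1. For $k=1,\dots,\ell$, execute lines 2–4.
2. Find a real monic $q_k$ of degree $k$ minimizing $\rho_{N_k}(q_k)$ subject to $|q_k|_1\le\Lambda_k$.
3. Set $c_k\leftarrow-\frac1k\,(\text{coefficient of }y^{k-1}\text{ in }q_k)$.
4. If $\rho_{N_0}\big((y-c_k)^{2\ell}\big)\le\delta^{2\ell}$, return $c_k$.
5. Return Fail.

The number $c_k$ is the mean of the complex roots of $q_k$, but these roots are never computed. Ties in line 2 may be broken arbitrarily.

### 5.4 Analysis

**Theorem 5.3**

1. *If Locate returns $c$, then every common zero $\mathbf y\in Y$ of the $g_i$ satisfies $|y_j-c|\le\delta$.*
2. *There is a $\delta_0>0$, depending only on $n$, $\ell$ and $N$, with the following property. Suppose that $\delta\le\delta_0$, that the $g_i$ have a common zero in $Y$, and that for some $\omega\in[-1,1]$*
$$\rho_N\big((y-\omega)^\ell\big)\le\delta^{2\ell^2+1}. \tag{5}$$
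*Then Locate does not fail.*

**Proof:** Part 1 follows from Lemma 5.2(1). For part 2, assume $\delta\le1$ and put
$$v=y-\omega,\qquad \eta=\delta^{2\ell^2+1},\qquad r=\delta^2.$$
Below, $C$ denotes constants depending only on $n$, $\ell$ and $N$.

Let $\lambda_k=\rho_{N_k}(q_k)$, where $q_0=1$. Since $|v^\ell|_1\le2^\ell=\Lambda_\ell$, the polynomial $v^\ell$ is feasible in degree $\ell$. Since a common zero exists, Lemma 5.2(1) applies to $q_0$. Hence
$$\lambda_\ell\le\eta,\qquad\lambda_0\ge1. \tag{6}$$

*Step 1: A distant root can be removed.* Suppose $|c_k-\omega|>r$. Then $q_k$ has a complex root $\zeta$ such that $\beta=\zeta-\omega$ satisfies $|\beta|>r$. Let $\hat q=q_k/(y-\zeta)$. If $q_k=\sum a_my^m$, the coefficient of $y^i$ in $\hat q$ is
$$\sum_{m>i}a_m\zeta^{m-i-1},$$
which for $\zeta\neq0$ also equals $-\sum_{m\le i}a_m\zeta^{m-i-1}$. Use the first expression if $|\zeta|\le1$ and the second otherwise. Each of the $k$ coefficients is then at most $|q_k|_1$ in modulus, so $|\hat q|_1\le k\Lambda_k=\Lambda_{k-1}$. Thus the coefficientwise real part $\operatorname{Re}\hat q$, which is monic, is feasible in degree $k-1$.

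Define
$$\varphi=\beta^{-\ell}\hat q,\qquad\psi=\sum_{i=0}^{\ell-1}\beta^{-1-i}v^i .$$
Both have degree less than $\ell$, and $|\varphi|_1,|\psi|_1\le Cr^{-\ell}$. From $q_k=(v-\beta)\hat q$ and $(v-\beta)\psi=(v/\beta)^\ell-1$ we get $\hat q=v^\ell\varphi-q_k\psi$. Since $v$ and $q_k$ are real,
$$\operatorname{Re}\hat q=v^\ell\operatorname{Re}\varphi-q_k\operatorname{Re}\psi .$$
As $N_{k-1}=N_k+\ell\ge N+\ell$, Lemma 5.2 gives
$$\lambda_{k-1}\le Cr^{-\ell}(\eta+\lambda_k). \tag{7}$$

*Step 2: Some candidate is close to $\omega$.* If $|c_k-\omega|>r$ for all $k=1,\dots,\ell$, then (6) and $\ell$ applications of (7) give
$$1\le\lambda_0\le Cr^{-\ell^2}\eta=C\delta .$$
This is false for small $\delta$. So for some $k$ the number $\gamma=\omega-c_k$ satisfies $|\gamma|\le r$.

*Step 3: That candidate passes the test.* By the binomial theorem,
$$(y-c_k)^{2\ell}=v^\ell\chi+\sum_{i<\ell}\binom{2\ell}{i}\gamma^{2\ell-i}v^i,$$
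where $\deg\chi=\ell$ and $|\chi|_1\le C$. Lemma 5.2 yields
$$\rho_{N_0}\big((y-c_k)^{2\ell}\big)\le C(\eta+r^{\ell+1})\le2C\delta^{2\ell+1}.$$
This is at most $\delta^{2\ell}$ for small $\delta$. □

## 6 The Tilted Linear Programming Algorithm

Fix the desired order, an integer $p\ge2$. The step has one further parameter, an integer $\ell\ge1$ called its *level*. We set
$$b=p(2\ell^2+1)+\ell+1,\qquad N=(\ell+1)b. \tag{8}$$

### 6.1 Generating the Bounding Box

Let $B$ have center $\mathbf z$ and width $\varepsilon$, with $Q(B)\subset S$. In particular $\varepsilon\le\frac12$. Put $t=\varepsilon^b$.

Since $F\ge0$, a minimizer of $F-tx_j$ over $Q(B)$ has $j$th coordinate at least that of every root in $Q(B)$. Likewise, a minimizer of $F+tx_j$ bounds the roots from below. If these minimizers are interior, they solve $\nabla F=\pm t\mathbf e_j$, and Locate can be applied to that system.

For each $j$ and each sign $\sigma=\pm1$, we therefore define the *tilted system* on $Y$ by
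$$g_j(\mathbf y)=\partial_jF(\mathbf z+\varepsilon\mathbf y)-\sigma t,\qquad g_i(\mathbf y)=\partial_iF(\mathbf z+\varepsilon\mathbf y)\quad(i\ne j). \tag{9}$$
Taylor evaluations of degree $N$ on $Q(B)$ supply the $\tilde g_i$ and a common bound $E\le C_N(2\varepsilon)^{N+1}$.

**Step** $(B,\ell)$

1. For each $j$ and $\sigma$, call Locate$(g,j,\varepsilon^p)$ on the system (9). If it fails, return Fail. If it returns $c$, set $a_j^\sigma\leftarrow z_j+\varepsilon c$.
2. Let $B'$ be the cube of width $\varepsilon^p$ with center $\mathbf z'$, where $z_j'=(a_j^++a_j^-)/2$.
3. If $|a_j^+-a_j^-|+2\varepsilon^{p+1}\le\varepsilon^p$ for all $j$, and $Q(B')\subset Q(B)$, return $B'$. Otherwise return Fail.

The following condition keeps the minimizers away from the boundary.

**Definition 6.1** *A box $B$ of width $\varepsilon$ is* fenced *at level $\ell$ if $Q(B)\subset S$ and $F>2\varepsilon^{b+1}$ on $\partial Q(B)$.*

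**Theorem 6.2** *Suppose that $B$ is fenced at level $\ell$ and that $Q(B)$ contains a root. Then each system (9) has a zero in $Y$. If Step$(B,\ell)$ returns $B'$, then $B'$ contains every root in $Q(B)$, and $B'$ is fenced at level $\ell$.*

**Proof:** Fix $j$ and $\sigma$, and let $\mathbf x^*$ minimize $F-\sigma tx_j$ over $Q(B)$. Comparison with a root $\mathbf x^0\in Q(B)$ gives
$$F(\mathbf x^*)\le\sigma t(x_j^*-x_j^0)\le2t\varepsilon=2\varepsilon^{b+1}.$$
So $\mathbf x^*$ is interior to $Q(B)$, and $\nabla F(\mathbf x^*)=\sigma t\mathbf e_j$. This proves the first claim.

Suppose $B'$ is returned. By Theorem 5.3(1), $|x_j^*-a_j^\sigma|\le\varepsilon^{p+1}$. The test in line 3 then gives $|x_j^*-z_j'|\le\varepsilon'/2$, where $\varepsilon'=\varepsilon^p$. For every $\mathbf x\in Q(B)$,
$$F(\mathbf x)\ge F(\mathbf x^*)+\sigma t(x_j-x_j^*)\ge t\big(\sigma(x_j-z_j')-\varepsilon'/2\big).$$
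Maximizing over $j$ and $\sigma$, we obtain
$$F(\mathbf x)\ge t\big(|\mathbf x-\mathbf z'|-\varepsilon'/2\big)\qquad(\mathbf x\in Q(B)). \tag{10}$$
Thus $F>0$ on $Q(B)\setminus B'$.

On $\partial Q(B')$, which lies in $Q(B)$, inequality (10) gives $F\ge t\varepsilon'/2$. This exceeds $2(\varepsilon')^{b+1}=2t^p\varepsilon'$, because $t^{p-1}\le2^{-b}<\frac14$. Hence $B'$ is fenced. □

### 6.2 The Algorithm

The solver is started by the call Recur$(S,0)$. In Recur$(B,i)$, the cube $B$ has width $2^{-i}$.

**Recur** $(B,i)$

1. If $\mathrm{Lower}(B)>0$, return the empty list.
2. If $w(B)\le\mathrm{tol}$, return the list $(B)$.
3. If $Q(B)\subset S$, then for $\ell=1,\dots,i$: if Check-Fence$(B,\ell)$ succeeds, call Chain$(B,\ell)$, and return its result unless that result is Fail.
4. Split $B$ into $2^n$ equal cubes, call Recur$(\cdot,i+1)$ on each, and concatenate the results.

**Chain** $(B,\ell)$

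1. Set $B\leftarrow\mathrm{Step}(B,\ell)$. If the step fails, return Fail.
2. If $\mathrm{Lower}(B)>0$, return the empty list.
3. If $w(B)\le\mathrm{tol}$, return the list $(B)$. Otherwise go to line 1.

Check-Fence$(B,\ell)$ divides $Q(B)$ into cubes of width $\varepsilon^{\ell+2}$, where $\varepsilon=w(B)$. It succeeds if $\mathrm{Lower}(X)>2\varepsilon^{b+1}$ for each such cube $X$ that meets $\partial Q(B)$. By (3), success implies that $B$ is fenced.

### 6.3 Explanation

Lines 1, 2 and 4 of Recur are ordinary subdivision. Line 3 tries to finish the current cube by a rapidly convergent chain of steps. The level needed at a root is unknown, so more levels are tried as the depth increases. A level that is too low can waste work but cannot lose a root.

Check-Fence would be expensive on very small cubes. It is called only before a chain starts. By Theorem 6.2, if there is a root to protect, each step establishes the fence for the next.

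### 6.4 Analysis

We first prove correctness and count the cost of one step. We then establish two facts about $F$ near a root, and use them to obtain the order of convergence and the total cost.

#### 6.4.1 The Bounding-Box Tree

**Definition 6.3** *The* bounding-box tree *consists of the cubes passed to Recur. The children of a cube are those created from it in line 4.*

**Lemma 6.4** *For every system as in section 4 and every $\mathrm{tol}>0$, the solver terminates. It returns cubes of width at most $\mathrm{tol}$ that cover all roots.*

**Proof:** Line 2 of Recur bounds the depth of the tree. A chain starts at width at most $\frac12$, so after $k$ steps the width is at most $2^{-p^k}$. Hence a chain takes at most
$$\lceil\log_p\log_2(1/\mathrm{tol})\rceil \tag{11}$$
steps, and the solver terminates.

A cube with $\mathrm{Lower}>0$ contains no root. If a chain starts from $B$ and $Q(B)$ contains a root, then by Theorem 6.2 and induction every cube produced by the chain contains all roots in $Q(B)$. So no root is discarded. □

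#### 6.4.2 Complexity Analysis

One step uses $n$ Taylor evaluations and at most $4n\ell$ linear programs. Each program has $\mathcal O(n(D+1)^n)$ variables and constraints, where
$$D=2N+\ell^2=\mathcal O(p\ell^3).$$
The simplex method with an anticycling rule solves a linear program in a number of arithmetic operations bounded in terms of its dimensions alone. Apart from the Taylor evaluations, the cost of a step is therefore bounded in terms of $n$, $p$ and $\ell$, independently of $\varepsilon$.

#### 6.4.3 Establishing Bounds

To apply Theorem 5.3 near a root $\boldsymbol\xi$, we need a power of $x_j-\xi_j$ to be nearly a combination of the tilted equations. This will follow from an identity that holds whatever the dimension of the complex solution set.

We use two standard facts from complex analytic geometry [5].

* *Rückert's Nullstellensatz.* If a holomorphic germ vanishes on the zero set of an ideal of germs, then some power of it belongs to that ideal.
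* *Normalization.* Every irreducible analytic germ is the image of an irreducible normal germ under a finite map that is biholomorphic between dense open subsets. The singular locus of a normal germ has codimension at least two.

**Lemma 6.5** *Let $\boldsymbol\xi$ be a root, fix $j$, and put $u=x_j-\xi_j$ and $T=\partial_jF$. For every sufficiently large $\ell$ there are functions $h$ and $h_i$ $(i\neq j)$, real analytic near $\boldsymbol\xi$, such that*
$$T^\ell\,(u^\ell-Th)=\sum_{i\ne j}h_i\,\partial_iF. \tag{12}$$

**Proof:** We work with holomorphic germs at $\boldsymbol\xi\in\mathbf C^n$. Note that $\nabla F(\boldsymbol\xi)=0$. Let $I$ be the ideal generated by the $\partial_iF$ with $i\ne j$, and let $\Gamma$ be its zero germ. On the regular part of each irreducible component of $\Gamma$ we have $dF=T\,du$. Taking the exterior derivative there gives
$$dT\wedge du=0. \tag{13}$$
Let $\Gamma'$ be the union, possibly empty, of the components on which $T$ is not identically zero.

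*Step 1: $u$ vanishes on $\Gamma'\cap\{T=0\}$.* Let $Z$ be the normalization of a component of $\Gamma'$, and pull $u$ and $T$ back to $Z$. Both vanish at the base point. By continuity, (13) holds at all regular points of $Z$.

Let $W$ be an irreducible component of the germ $\{T=0\}\subset Z$. It has codimension one, so it is not contained in the singular locus of $Z$. At a general point of $W$, both $Z$ and $W$ are smooth, and no other component of $\{T=0\}$ is present. Near that point $T$ is a unit times a power of a local equation of $W$. Absorbing a root of the unit, we obtain coordinates $(w_1,\dots,w_m)$ on $Z$ with $W=\{w_1=0\}$ and $T=w_1^k$, $k\ge1$.

Equation (13) now says that $\partial u/\partial w_i=0$ for $i\ge2$. So $u$ is constant on a nonempty open subset of $W$, and by irreducibility on all of $W$. The constant is zero, because $W$ contains the base point. Since the normalization map is surjective, the claim follows.

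*Step 2: The identity.* By Step 1 and the Nullstellensatz, some power of $u$ lies in the ideal generated by $T$ and the germs vanishing on $\Gamma'$. Thus $u^\nu-Th_0$ vanishes on $\Gamma'$ for some $\nu\ge1$ and some germ $h_0$. Then $T(u^\nu-Th_0)$ vanishes on all of $\Gamma$. A second application of the Nullstellensatz gives $e\ge1$ with
$$T^e(u^\nu-Th_0)^e\in I.$$
The left side has the form $T^e(u^{\nu e}-T\hat h)$. For $\ell\ge\nu e$, multiplication by $T^{\ell-e}u^{\ell-\nu e}$ gives (12) with holomorphic $h$ and $h_i$. Since $F$, $T$ and $u$ have real Taylor coefficients, we may replace the Taylor coefficients of $h$ and $h_i$ by their real parts. □

If (12) holds for one value of $\ell$, it holds for every larger value, as we see on multiplying by $Tu$.

**Definition 6.6** *The* index $\ell(\boldsymbol\xi)$ *of a root is the least $\ell\ge1$ for which an identity (12) holds for every $j$.*

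**Lemma 6.7** *Let $\boldsymbol\xi$ be an isolated root in the interior of $S$, and let $\ell\ge\ell(\boldsymbol\xi)$. There are a cube $\Omega\subset S$ centered at $\boldsymbol\xi$ and a constant $M$ such that the identities (12) hold on a neighborhood of $\Omega$ and, for $\mathbf x\in\Omega$:*

1. *if $\nabla F(\mathbf x)=\tau\mathbf e_j$ with $\tau\ne0$, then $|x_j-\xi_j|^\ell\le M|\tau|$;*
2. *$F(\mathbf x)\ge M^{-1}(|\mathbf x-\boldsymbol\xi|/2)^{\ell+1}$.*

**Proof:** Take $\Omega$ so small that it contains no other root and the $n$ identities hold near it. Then $\mu=\min_{\partial\Omega}F>0$. Choose $M>1/\mu$ bounding $|h|$ on $\Omega$ for each identity. Under the hypothesis of part 1, equation (12) reads $\tau^\ell(u^\ell-\tau h)=0$, which proves that part.

For part 2, let $d=|\mathbf x-\boldsymbol\xi|>0$, and choose $j$ and $\sigma$ with $\sigma(x_j-\xi_j)=d$. Put $\theta=(d/2)^\ell/M<\mu$, and let $\mathbf x^*$ minimize $F-\sigma\theta x_j$ over $\Omega$. Comparison with $\boldsymbol\xi$ gives $F(\mathbf x^*)\le\theta<\mu$, so $\mathbf x^*$ is interior. By part 1, $|x_j^*-\xi_j|\le(M\theta)^{1/\ell}=d/2$. Therefore
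$$F(\mathbf x)\ge F(\mathbf x^*)+\sigma\theta(x_j-x_j^*)\ge\theta d/2,$$
as required. □

#### 6.4.4 Convergence of Order $p$ at Every Isolated Real Root

**Theorem 6.8** *Let $f_1,\dots,f_s$ be as in section 4, and let $\boldsymbol\xi$ be an isolated real root in the interior of $S$. Let $p\ge2$ and $\ell\ge\ell(\boldsymbol\xi)$ be integers. There is an $\varepsilon_0>0$ such that every box $B$ containing $\boldsymbol\xi$ with $0<w(B)\le\varepsilon_0$ is fenced at level $\ell$, and Step$(B,\ell)$ returns a cube $B'$ with*
$$\boldsymbol\xi\in B',\qquad w(B')=w(B)^p .$$

**Proof:** Let $\varepsilon=w(B)$ and $Q=Q(B)$. Constants $C$ may depend on the system, $\boldsymbol\xi$, $p$ and $\ell$, but not on $B$. We take $\varepsilon$ small enough for finitely many conditions to hold, the first being $Q\subset\Omega$. Note that $|\mathbf x-\boldsymbol\xi|\le2\varepsilon$ on $Q$.

*Step 1: The fence.* On $\partial Q$ we have $|\mathbf x-\boldsymbol\xi|\ge\varepsilon/2$. By Lemma 6.7(2), $F\ge M^{-1}(\varepsilon/4)^{\ell+1}$ there. Since $b>\ell$, this exceeds $2\varepsilon^{b+1}$ for small $\varepsilon$. So $B$ is fenced, and by Theorem 6.2 each tilted system has a zero in $Y$.

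*Step 2: Analytic multipliers.* Fix $j$ and $\sigma$, and put $\tau=\sigma t$. Regard the functions (9) as functions of $\mathbf x\in Q$, so that $g_j=T-\tau$. Let $A=u^\ell-Th$. Then
$$T^\ell A=\sum_{i\ne j}h_ig_i,\qquad T^\ell-\tau^\ell=g_j\sum_{m=0}^{\ell-1}\tau^{\ell-1-m}T^m,\qquad u^\ell=A+g_jh+\tau h .$$
Combining these three equations gives
$$u^\ell=\tau h+\sum_{i=1}^nH_ig_i, \tag{14}$$
where
$$H_i=\tau^{-\ell}h_i\quad(i\ne j),\qquad H_j=h-A\sum_{m=0}^{\ell-1}\tau^{-1-m}T^m .$$

*Step 3: Polynomial multipliers.* Each $H_i$ is a linear combination of a fixed finite list of analytic functions, with coefficients of modulus at most $t^{-\ell}$. Let $\tilde H_i$ be its Taylor polynomial of degree $N$ at $\boldsymbol\xi$. On $Q$,
$$|\tilde H_i|\le Ct^{-\ell},\qquad|H_i-\tilde H_i|\le Ct^{-\ell}\varepsilon^{N+1}.$$
By (14),
$$u^\ell-\sum_i\tilde H_i\tilde g_i=\tau h+\sum_i(H_i-\tilde H_i)g_i+\sum_i\tilde H_i(g_i-\tilde g_i).$$
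The $g_i$ are bounded by a constant, and $|g_i-\tilde g_i|\le E\le C\varepsilon^{N+1}$. Moreover $t^{-\ell}\varepsilon^{N+1}=\varepsilon^{b+1}$ by (8). Hence
$$\max_Q\Big|u^\ell-\sum_i\tilde H_i\tilde g_i\Big|+E\sum_i\max_Q|\tilde H_i|\le C\varepsilon^b .$$

In the coordinates $\mathbf y$ we have $u=\varepsilon(y_j-\omega)$, where $\omega=(\xi_j-z_j)/\varepsilon\in[-1,1]$. Use the multipliers $\varepsilon^{-\ell}\tilde H_i$ in (4). All polynomials involved have degree at most $D$, so (1) and (8) give
$$\rho_N\big((y-\omega)^\ell\big)\le C\varepsilon^{b-\ell}=C\varepsilon\,(\varepsilon^p)^{2\ell^2+1}.$$
For small $\varepsilon$ this implies (5) with $\delta=\varepsilon^p\le\delta_0$. By Theorem 5.3(2), no call to Locate fails.

*Step 4: Acceptance.* Let $\mathbf x^*\in Q$ be a zero of the tilted system for $j$ and $\sigma$. Theorem 5.3(1) and Lemma 6.7(1) give
$$|a_j^\sigma-\xi_j|\le|a_j^\sigma-x_j^*|+|x_j^*-\xi_j|\le\varepsilon^{p+1}+(M\varepsilon^b)^{1/\ell}\le2\varepsilon^{p+1}$$
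for small $\varepsilon$, since $b/\ell>p+1$. Consequently
$$|a_j^+-a_j^-|+2\varepsilon^{p+1}\le6\varepsilon^{p+1}\le\varepsilon^p .$$
Also, every point of $Q(B')$ lies within $\varepsilon^p+2\varepsilon^{p+1}+\varepsilon/2\le\varepsilon$ of $\mathbf z$. Both tests in line 3 of Step are passed, so $B'$ is returned. It contains $\boldsymbol\xi$ by Theorem 6.2. □

#### 6.4.5 The Total Cost

**Theorem 6.9** *Let $f_1,\dots,f_s$ be as in section 4. Suppose that there are finitely many roots, all in the interior of $S$. Then, with constants depending on the system, its Taylor evaluations and $p$:*

1. *The size of the bounding-box tree and the sizes of all linear programs are bounded independently of $\mathrm{tol}$.*
2. *As $\mathrm{tol}\to0$, the solver uses $\mathcal O(\log\log(1/\mathrm{tol}))$ Taylor evaluations and arithmetic operations.*
3. *Every root lies in a returned cube. For sufficiently small $\mathrm{tol}$, every returned cube contains exactly one root.*

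**Proof:** *Step 1: Small cubes containing a root are not split.* Let $B$ be a dyadic cube of width $\varepsilon=2^{-i}$ containing a root $\boldsymbol\xi$, and let $\ell=\ell(\boldsymbol\xi)$. For small $\varepsilon$ we have $i\ge\ell$ and $Q(B)\subset\Omega$. The cubes $X$ examined by Check-Fence$(B,\ell)$ are then at distance at least $\varepsilon/4$ from $\boldsymbol\xi$. By (3) and Lemma 6.7(2), for small $\varepsilon$,
$$\mathrm{Lower}(X)\ge M^{-1}(\varepsilon/8)^{\ell+1}-2C_0\varepsilon^{\ell+2}>2\varepsilon^{b+1}.$$
So the check succeeds. Theorem 6.8 applies to $B$ and to each cube that follows it, so Chain$(B,\ell)$ does not fail.

Since the roots are finite in number, there is an $\varepsilon_1>0$, independent of $\mathrm{tol}$, such that no cube of width at most $\varepsilon_1$ containing a root reaches line 4 of Recur.

*Step 2: The tree is bounded.* Call a dyadic cube $B$ *settled* if $\mathrm{Lower}(B)>0$, or if it contains a root and $w(B)\le\varepsilon_1$. Let $\mathcal T$ be the tree of dyadic cubes with no settled proper ancestor. It does not depend on $\mathrm{tol}$, and it contains the bounding-box tree.

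If $\mathcal T$ were infinite, König's lemma would give a nested sequence of unsettled cubes shrinking to a point $\mathbf x\in S$. If $\mathbf x$ is a root, these cubes are eventually settled by definition. If $F(\mathbf x)>0$, they are eventually settled by (3). Hence $\mathcal T$ is finite. Its depth bounds the levels used, and part 1 follows.

*Step 3: The operation count.* By part 1, the number of chains and all work outside the chains are bounded independently of $\mathrm{tol}$. The length of each chain is bounded by (11), and each step has bounded cost by section 6.4.2. This proves part 2.

*Step 4: The output.* The roots are covered by Lemma 6.4. If $\mathrm{tol}$ is smaller than every width in $\mathcal T$, each returned cube comes from a chain started at some $B\in\mathcal T$, and it lies in $Q(B)$.

If $Q(B)$ contains no root, then $F$ has a positive minimum there. For small $\mathrm{tol}$, inequality (3) and line 2 of Chain then prevent a cube from being returned. If $Q(B)$ contains a root, so does the returned cube, by Theorem 6.2. It contains only one once $\mathrm{tol}$ is less than the least distance between distinct roots. □

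## 7 Examples and Applications

### 7.1 Examples

#### 7.1.1 Simple Roots

Suppose the Jacobian $J$ of the $f_k$ has rank $n$ at $\boldsymbol\xi$. The Hessian of $F$ there is $2J^TJ$, which is invertible. The $\partial_iF$ are therefore local coordinates, and
$$u=Th+\sum_{i\ne j}h_i\,\partial_iF$$
for suitable analytic $h$ and $h_i$. Multiplying by $T$ shows that the index is 1. Thus all interior roots covered by [22, Theorem 6.6] are handled at the first level.

#### 7.1.2 Two Surfaces Touching at a Point

Move the origin to an interior point of the domain, put $r=x_1^2+x_2^2$, and let
$$f_1=x_3,\qquad f_2=x_3-r .$$
This describes a paraboloid resting on a plane. The origin is the only real root, but the complex line $\{(\alpha,\sqrt{-1}\,\alpha,0)\}$ consists of solutions. The derivatives of $F$ are
$$\partial_1F=-4x_1(x_3-r),\qquad\partial_2F=-4x_2(x_3-r),\qquad\partial_3F=4x_3-2r .$$

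For $j=1$, work modulo $\partial_3F$. Then $T\equiv2x_1r$ and $\partial_2F\equiv2x_2r$, so
$$T\,(x_1^3-T/2)\equiv-x_1^2x_2\,\partial_2F .$$
The case $j=2$ is symmetric. For $j=3$,
$$8x_3^2-T(6x_3-T)=x_1\partial_1F+x_2\partial_2F .$$
Hence the index is at most 3. It equals 3 by Lemma 6.7(2), because $F=r^2$ on the plane $x_3=0$.

The tilt is essential here. Suppose we apply Locate to the exact polynomials $f_k$, or to $\nabla F$, on a cube centered at the origin, with $j=1$. All these polynomials vanish on the complex line above. The polynomial $R=q(y_1)-\sum h_i\tilde g_i$ in (4) therefore satisfies $R(\alpha,\sqrt{-1}\,\alpha,0)=q(\alpha)$. For monic $q$ it follows that $\|R\|$ is at least a positive constant depending only on $D$. The test with $\delta=\varepsilon^p$ then fails on all sufficiently small cubes.

### 7.2 Other Applications

#### 7.2.1 Inequalities and Roots on the Boundary

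An analytic constraint $g(\mathbf x)\ge0$ can be written as $g(\mathbf x)-v^2=0$ with a new unknown $v$. Membership in $S$ can be imposed in the same way, by $x_i(1-x_i)-v_i^2=0$. These substitutions keep a finite real solution set finite and place it in the interior of a larger box. Provided Taylor evaluations are available on that box, Theorem 6.9 extends to systems of equations and non-strict inequalities with finitely many solutions in the closed box $S$. The extension is possible because we impose no condition on the complex solutions.

#### 7.2.2 Degenerate Minima

Let an analytic function $\Phi$, such as a squared distance, have a strict local minimum at an interior point $\boldsymbol\xi$. Put $F=\Phi-\Phi(\boldsymbol\xi)$. Apart from (2) for the derivatives, the proof of Theorem 6.8 uses only that $F$ is analytic and nonnegative near its isolated zero $\boldsymbol\xi$. Moreover, Step reads only $\nabla F=\nabla\Phi$. The local convergence of order $p$ therefore holds at every such minimum, whatever the Hessian, and the step does not need the minimum value.

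## 8 Concluding Remarks

For an analytic system, isolation of an interior root among the real solutions is enough for linear programming enclosures of any order. Neither a nonsingular Jacobian nor a finite multiplicity is required.

These are results about convergence in exact arithmetic, and we have not implemented the method. The exponents (8) were chosen to keep the proofs simple, and they lead to very large linear programs. At simple roots the steps of [22], [16] and [17] are much cheaper. The constants in Theorems 6.8 and 6.9 depend on the system, and those in Theorem 6.9 include the initial subdivision and the fence checks. Reducing the degree $\mathcal O(p\ell^3)$ and analyzing the method in floating point are natural next problems.

## A A Bound on the Index for Polynomial Systems

We use Bézout's inequality and the effective Nullstellensatz [11] [8], in the following form. If an ideal $I\subset\mathbf C[x_1,\dots,x_n]$ is generated by polynomials of degree at most $d$, where $d\ge3$, and $g$ vanishes on its zero set, then $g^{d^n}\in I$. For related degree bounds on the growth of a real polynomial at an isolated zero, see [6] [10].

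**Theorem A.1** *If the $f_k$ are polynomials of degree at most $m$, where $m\ge2$, then every root has index at most $(2m-1)^{2n}$.*

**Proof:** Put $d=2m-1$ and fix $j$. Let $I$ be the polynomial ideal generated by the $\partial_iF$ with $i\ne j$, and let $\Gamma\subset\mathbf C^n$ be its zero set. By Bézout's inequality, the degrees of the irreducible components of $\Gamma$ sum to at most $d^{n-1}$.

On a component $Z$, equation (13) shows that the map $(u,T)$ has generic rank at most one. The closure of its image is therefore a point or an irreducible plane curve. If it is a curve of degree $k$, a general line meets the image in $k$ points. Their fibers are disjoint closed sets whose union is the intersection of $Z$ with a hypersurface of degree at most $d$. That intersection has at most $d\deg Z$ components, so $k\le d\deg Z$. If the image is a point, it lies on a line.

Multiplying the equations of these curves and lines, we obtain a nonzero polynomial $P(U,V)$ of degree at most $d^n$ such that $P(u,T)$ vanishes on $\Gamma$. Hence $P(u,T)^{d^n}\in I$. Write
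$$P(U,V)^{d^n}=V^a\big(U^\nu\varphi(U)+V\psi(U,V)\big),\qquad\varphi(0)\ne0,$$
where $a,\nu\le d^{2n}$. Substitute $(U,V)=(u,T)$ and divide by $\varphi(u)$, which does not vanish near $\boldsymbol\xi$. Multiplying by $T^{\ell-a}u^{\ell-\nu}$ with $\ell=d^{2n}$, and taking real parts as in Lemma 6.5, gives (12). □

Thus a single level, depending only on $n$ and $m$, suffices in Theorem 6.8 for all polynomial systems of that dimension and degree.
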